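\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\TT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\trans}{\mathsf T}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\ssum}{\sum\nolimits^{\star}_{S}}
\setlist{nosep,leftmargin=*}

\title{Separating Transmission Strength from Unrestricted Network Composition: Exact Moments and Minimax Change Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
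When the fitted dependence of outcomes on network neighbors moves, either transmission strength or the network may have changed. The existing method for telling the two apart from noisy network reports requires a low-dimensional model of the network. We show that no such model is needed. A determinant formed from unnormalized reports gives an exact estimating equation for strength, even when the row-normalized network, the nuisance coefficients, and the error laws are unknown and different at every date. In Gaussian network autoregressions, the resulting closed-form estimator has precision of order $H^2/(H+V)$ on every network sequence, where $H$ is the information available when the network is known and $V$ is the total report variance. Under bounds on degrees and shares, the same quantity gives the minimax thresholds for detecting, localizing, and attributing strength changes on one observed path. On sparse networks with bounded report noise these are the known-network thresholds. On complete networks the loss factor $1+V/H$ is unavoidable. We also solve the open problem of Papamichalis, Ruane, and Papamichalis: under their conditions, the Gaussian benchmark thresholds are attained on the observational path.
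\end{abstract}

\noindent\textit{Keywords:} errors in variables; incidental parameters; network autoregression; change detection; minimax rates.

\section{Introduction}

Suppose that output growth in a group of economies comes to depend less on lagged growth in their trading partners. Shocks may be passing through more weakly, or trade may have moved to other partners. Trade flows are recorded with error, so neither explanation can be read off the data. \citet{PRP}, henceforth PRP, show that regressions on a recorded network generically mistake the second explanation for the first. Their remedy models outcomes and repeated network reports jointly.

That remedy requires a \emph{composition chart}: a known map from a fixed number of coordinates to all the network shares. In their application, two coordinates describe 306 shares. If the log shares leave a linear chart $\Psi\eta$ by $w$, the outcome mean moves by $\beta\{W(\Psi\eta+w)-W(\Psi\eta)\}y_{t-1}$. This term is of first order in $w$ and enters the outcome score, so a reallocation outside the chart can again be reported as a strength change. (The expansion in their Proposition 6.7 treats the outcome score as centered and omits it.)

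We study three questions. Can strength be separated from composition when there is no chart and the network is new at every date? How much information is lost relative to an analyst who sees the network? And can one dependent path support change inference at the thresholds of the replicated Gaussian benchmark? PRP pose the last question as their main open problem.

The obstacle is that the number of unknown shares grows as fast as the number of reports. No share is estimated consistently, and row normalization turns report noise into a bias that averaging over dates does not remove. We never normalize. We multiply each outcome equation by the reported row sum, which makes it linear in that row of the report. A determinant then removes the date-specific coefficients. Because a determinant is linear in each row, it introduces no new bias.

Table~\ref{tab:near} lists the closest work. Network autoregressions take the network as known \citep{Zhu}, and \citet{HL1} show that its Frobenius norm limits precision even then. Latent networks have been handled through constancy and sparsity \citep{dPRS}, low rank \citep{HL2}, and low-rank plus sparse structure \citep{LdPW}. Closest to our setting, \citet{LQT} need no model of link formation and use a second report as an instrument, an idea we adopt. Their links are binary, their correction for row normalization uses the misclassification rates, and their coefficient is constant.

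Several of our tools come from elsewhere. Weighting an estimating equation so that it can be corrected for measurement error appears in \citet{HW} and \citet{BT}. \citet{DM} use determinants to cancel inversion bias. We use the truncation of \citet{Catoni}, the block averaging of \citet{Hoeffding}, and estimation by pairwise tests \citep{LeCam,Birge}. Optimal change-point thresholds for independent observations are developed by \citet{VFLR}, and \citet{PCV} give a general reduction of detection to local tests.

\begin{table}[t]
\centering\small
\caption{Closest work on spillovers through a latent network.}
\label{tab:near}
\begin{tabular}{llcc}
\toprule
& restriction on & strength & optimal change\\
& the network & path? & thresholds?\\
\midrule
\citet{LQT} & binary links & no & no\\
\citet{HL2} & low rank & no & no\\
\citet{LdPW} & fixed; low rank plus sparse & no & no\\
PRP & fixed-dimensional chart & yes & replicated design\\
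this paper, estimation & none & yes & --\\
this paper, changes & degree and share bounds & yes & observed path\\
\bottomrule
\end{tabular}
\end{table}

There are four results. First, strength satisfies an exact moment condition and is identified under the rank condition that would be needed with a known network (Theorem~\ref{thm:exact}). Second, a closed-form estimator attains the known-network rate, up to the factor $(1+V/H)^{1/2}$, on every network sequence (Theorem~\ref{thm:est}). Third, and centrally, we find the minimax thresholds for inference on strength changes, with the information supplied by the realized lags derived from the model (Theorem~\ref{thm:change}). Fourth, the same method solves the open problem as PRP state it (Theorem~\ref{thm:chart}). As in PRP, strength measures predictive dependence and is given no causal meaning. All proofs are in the Supplement.

\paragraph{Notation.}
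The Euclidean, spectral, and Frobenius norms are $\norm\cdot$, $\norm\cdot_\op$, and $\norm\cdot_F$. A subscript $S$ selects the rows in $S$. Intervals of dates are written $\TT$. Positive constants $c,C$ may change between lines. They depend only on the constants named in the conditions, and never on the numbers of nodes or dates, the group size, the degree, $H$, or $\omega$.

\section{Outcome--report model without a chart}

\subsection{Composition and exposure}

There are $N$ nodes in known groups of size $m\ge3$; a single group is allowed. The latent network $W_t$ is nonnegative, has zero diagonal and unit row sums, and has no links between groups. For $t=1,\ldots,T$,
\begin{equation}
y_t=X_t\gamma_t+\beta_tW_ty_{t-1}+\varepsilon_t .
\label{eq:model}
\end{equation}
The observed design $X_t$ has $p<m$ columns, the first being $\one$, with $p$ fixed. The coefficient $\gamma_t$ may differ between groups. The strength path $\beta_t\in[-1,1]$ is deterministic. The sigma-field $\F_{t-1}$ contains the past together with $X_t,\gamma_t,W_t$, so the network may respond to earlier outcomes.

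\subsection{Outcome and report channels}

Two reports $Z_t,Z_t'\in\R^{N\times N}$ are observed. Fix $B\ge3$. The first two conditions hold given $\F_{t-1}$.

\begin{description}[style=nextline]
\item[(A1) Innovations.]
The vector $\varepsilon_t$ is centered. Either its coordinates are independent with variances at most $B$, or it is Gaussian with covariance spectrum in $[1/B,B]$.
\item[(A2) Reports.]
The $2N$ report rows and $\varepsilon_t$ are mutually independent. Row $Z_i$ of either report satisfies, for all $a\in\R^N$,
\[
EZ_i=c_iW_i,\qquad
E\inner{Z_i}{a}^2\le B\Big\{\inner{W_i}{a}^2+\sum_j\nu_{ij}a_j^2\Big\}.
\]
The scales $c_i\ge1/B$ are unknown and may differ between dates and reports. The bounds $\nu_{ij}\ge0$ vanish between groups, and $\sum_j\nu_{ij}\le1$.
\end{description}

Independent mean-one multiplicative errors of variance $\omega\le1$ give $\nu_{ij}=\omega W_{ij}^2$. Poisson counts with means $kW_{ij}$, divided by $k\ge1$, give $\nu_{ij}=W_{ij}/k$.

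The importer report of PRP has the form $z_{ij}=\kappa_i+\log W_{ij}+u_{ij}$ with unrestricted $\kappa_i$. Let the errors be iid within each row, with bounded exponential moments. Take $Z_{ij}$ to be $\exp(z_{ij}-\bar z_i)$ divided by the row degree, where $\bar z_i$ is the row mean. The multipliers $\exp(u_{ij}-\bar u_i)$ are exchangeable, so they have a common mean and a common pairwise covariance. The moment conditions in (A2) therefore hold whenever the positive shares in a row are within a constant factor of each other.

Change inference needs exponential error bounds, and for these we add an envelope.

\begin{description}[style=nextline]
\item[(A3) Degrees and shares.]
Each node has a known partner set $\mathcal E_i$ of at most $d$ nodes in its group, and belongs to at most $d$ such sets. On $\mathcal E_i$ we have $W_{ij}\le B/d$ and $\nu_{ij}\le\omega/d^2$, where $0\le\omega\le d$. Both vanish elsewhere.
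\end{description}

For $d\le B$ this places no restriction on the shares.

\subsection{Datewise information}

Rates are stated in terms of the networks alone for the following autoregression.

\begin{description}[style=nextline]
\item[(G) Gaussian autoregression.]
We have $X_t=[\one,y_{t-1}]$, $y_0=\varepsilon_0$, and
\[
y_t=\mu_t+\rho_ty_{t-1}+\beta_tW_ty_{t-1}+\varepsilon_t,
\qquad |\rho_t|+|\beta_t|\le1-1/B .
\]
Here $\mu_t$ is predictable and constant within groups, and $\varepsilon_t\sim N(0,\Sigma_t)$ with spectrum in $[1/B,B]$. The sequences $\rho_t,W_t,\Sigma_t$ and the report laws are deterministic, unknown, and otherwise arbitrary. All innovation vectors and report rows are independent.
\end{description}

Let $M$ subtract group means, and let $U$ be the network that gives weight $1/(m-1)$ to every other group member. Define
\begin{equation}
H(W)=\norm{M(W-U)}_F^2=\min_\rho\norm{M(W-\rho I)}_F^2 .
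\end{equation}
At $\beta=\rho=0$ and $\Sigma=I$, this is the per-date Fisher information for $\beta$ when $W$ is known and the intercepts and own lag are profiled out.

\section{Determinant estimator}

Fix a date and write $y=y_{t-1}$. Let $D$ be the diagonal matrix of row sums of $Z_t$. A \emph{block} is a set $S$ of $p+1$ nodes in one group. Put
\begin{equation}
A_S=\det[\,DX_t,\ Dy_t\,]_S,\qquad
Q_S=\det[\,DX_t,\ Z_ty\,]_S,\qquad
x_S=\det[\,X_t,\ W_ty\,]_S .
\end{equation}
The first two are observed and the third is latent. Let $Q_S'$ be $Q_S$ computed from $Z_t'$. Write $\ssum$ for the sum over blocks with weight $\lfloor m/(p+1)\rfloor/\binom m{p+1}$ on each. The blocks containing a given node then have total weight at most one.

On an interval of constant strength, the estimator is
\begin{equation}
\widehat\beta=
\frac{\sum_{t\in\TT}\ssum Q_S'A_S}{\sum_{t\in\TT}\ssum Q_S'Q_S},
\label{eq:est}
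\end{equation}
clipped to $[-1,1]$ and set to zero if the denominator vanishes. By the Cauchy--Binet formula, the sum of $Q_S'A_S$ over a group is the single determinant
\[
\det\big([D'X_t,\ Z_t'y]^\trans[DX_t,\ Dy_t]\big)
\]
formed from that group's rows, and similarly for the denominator. Thus \eqref{eq:est} solves an instrumental-variables problem by Cramer's rule in each group and date, and pools numerators and denominators before dividing.

For change inference we truncate the same terms. Define $v_S$ by $v_S^\trans u=\det[X_{t,S},u]$. For a constant $\Gamma\ge1$, set
\[
n_S^2=\norm{v_S}^2+\frac1d\sum_{i\in S}\sum_{j\in\mathcal E_i}(My)_j^2,
\qquad \chi_S=\one\{n_S\le\Gamma\}.
\]
With $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$, the evidence at date $t$ for strength $a$ against strength $b$ is
\begin{equation}
\Lambda_t(a,b)=\ssum\chi_S\,
\psi\Big\{\lambda(a-b)\,Q_S'\Big(A_S-\frac{a+b}2Q_S\Big)\Big\},
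\qquad
\lambda=\frac{c_1H}{H+\omega N/d}.
\label{eq:comp}
\end{equation}
Here $H$ is a lower bound on the per-date information and $c_1$ is a small constant. Section~\ref{s:pair} turns these comparisons into change estimates.

\section{Identification and inference}

\subsection{An exact moment}

Let $c_S=\prod_{i\in S}c_i$, and define $c_S'$ in the same way for the second report.

\begin{theorem}[Exact separation]\label{thm:exact}
Assume (A1)--(A2).
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every block and every $b$,
\[
E\{Q_S'(A_S-bQ_S)\mid\F_{t-1}\}=c_Sc_S'\,x_S^2\,(\beta_t-b).
\]
Hence $\beta_t$ is globally identified at date $t$ whenever $[X_t,W_ty_{t-1}]$ has rank $p+1$ on some group.
\item Assume also (A3). There is $C_0=C_0(B,p,\Gamma)$ such that, for any weights $h_{S,t}$ computed from the past, $X_t$, and $Z_t'$,
\[
P\Big[\max_{s\le T}\sum_{t\le s}\ssum\chi_S
\big\{\psi\big(h_{S,t}(A_S-\beta_tQ_S)\big)-C_0h_{S,t}^2\big\}
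\ge B^2\log(1/\alpha)\Big]\le\alpha .
\]
\end{enumerate}
\end{theorem}

Inverting (b) gives finite-sample confidence sets for the strength path, and a test of constancy, with no information floor. A chart may be selected from the second report and used to form the weights. A wrong chart then affects only power.

\subsection{Estimation on every network sequence}

Let $H_\TT=\sum_{t\in\TT}H(W_t)$ and $V_\TT=\sum_{t\in\TT}\sum_{i,j}\nu_{ij,t}$.

\begin{theorem}[The cost of a latent network]\label{thm:est}
Assume (A2) and (G). Let $\beta_t=\beta$ on $\TT$, and let $H_\TT>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $\alpha\in(0,1)$ there is $C_\alpha=C_\alpha(B)$ such that
\[
P\Big\{|\widehat\beta-\beta|>C_\alpha\frac{\sqrt{H_\TT+V_\TT}}{H_\TT}\Big\}\le\alpha .
\]
\item Let $\TT=\{1,\ldots,T\}$. Fix any network sequence and reveal it. Every estimator errs by at least $\frac16\min(1,H_\TT^{-1/2})$ with probability at least $1/4$ under some law in (G) with that sequence.
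\end{enumerate}
\end{theorem}

Hubs and very uneven shares are allowed here. The theorem covers one date with many nodes as well as three nodes with many dates.

\subsection{Minimax change inference}

Consider a deterministic piecewise-constant path with changes after dates $\tau_1<\cdots<\tau_K$. All segments have at least $\Delta$ dates, and the jumps have norms $\varsigma_k$. We say that \emph{the benchmark is attained at information $\I$} if there is a constant $C$ such that, for all $\alpha\in(0,1)$ and all $\Delta$, there are procedures for which each statement below holds with probability at least $1-\alpha$. Write
\[
\epsilon_K=C\left[\frac{\log\{(K+2)/\alpha\}}{\I\Delta}\right]^{1/2}.
\]
\begin{description}[style=nextline]
\item[(B1) Detection and localization.]
If $\I\Delta\varsigma_k^2\ge C\log\{2T/(\alpha\Delta)\}$ for all $k$, then $\widehat K=K$, every jump is estimated within $\epsilon_K$, and
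\[
|\widehat\tau_k-\tau_k|\le\frac{C\log\{(K+2)/\alpha\}}{\I\varsigma_k^2}
\quad\text{for all }k .
\]
\item[(B2) Attribution at given dates.]
Given $K$ dates that cut the path into constant segments of length at least $\Delta$, all segment values and jumps are estimated within $\epsilon_K$. The jumps may be zero or arbitrarily small.
\end{description}

Thresholding at $\epsilon_K$ correctly labels every set of coordinates whose jump is zero or exceeds $2\epsilon_K$. These are the orders of the three Gaussian lower bounds in Theorem 6.4 of PRP. With $\Delta=1$, (B2) gives a simultaneous band for an arbitrary path.

For $H>0$, let $\mathcal P(H,\omega)$ be the class of laws that satisfy (A2), (A3), (G), and, at every date,
\[
H(W_t)\ge H,\qquad \norm{M(\rho_tI+\beta_tW_t)}_\op\le1-1/B .
\]
Networks at different dates are unrelated. Define the effective information
\begin{equation}
\I_*=\frac{H^2}{H+V},\qquad V=\frac{\omega N}{d}.
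\end{equation}

\begin{theorem}[Minimax thresholds without a chart]\label{thm:change}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item On $\mathcal P(H,\omega)$, the benchmark is attained for the strength path at information $\I_*$, with constants depending only on $B$.
\item The same holds under (A1)--(A3) without (G), provided that for some $c_*>0$ and all intervals,
\begin{equation}
P\Big\{\sum_{t\in\TT}\ssum\chi_Sx_S^2<c_*H|\TT|\Big\}\le e^{-c_*H|\TT|}.
\label{eq:excite}
\end{equation}
The constants then depend on $B,p,\Gamma,c_*$.
\item Conversely, let the partner sets be complete within groups, so $d=m-1$. Let $H\le N/(20m)$ and $0<\varsigma\le1/(2\sqrt B)$. In each problem below, every procedure errs with probability at least $1/4$ somewhere in $\mathcal P(H,\omega)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Testing $\beta\equiv0$ against two jumps of size $\varsigma$ with spacing $\Delta\le T/3$, if $\I_*\Delta\varsigma^2\le c\log(T/\Delta)$.
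\item Deciding which of the dates $\Delta,\ldots,K\Delta$ carry a strength jump of size $\varsigma$, with $K\ge2$ and $T=(K+1)\Delta$, if $\I_*\Delta\varsigma^2\le c\log K$.
\item Locating an even number $K$ of jumps of size $\varsigma$, each with error below $r/2$, for an integer $1\le r\le\Delta$ and $T\ge2K\Delta$, if $\I_*r\varsigma^2\le c\log K$.
\end{enumerate}
\item For any fixed network sequence satisfying (A3), statements (i)--(iii) hold for $\varsigma\le1/(2\sqrt B)$ with $N/d$ in place of $\I_*$, even when the sequence is revealed.
\end{enumerate}
\end{theorem}

Two regimes stand out. If $d\le(m-1)/(2B)$, every network satisfying (A3) has $H(W)\ge N/(2d)$ (Lemma~\ref{l:signal}). For bounded $\omega$, parts (a) and (d) then match on each network sequence. Not knowing a sparse network costs only a constant, although it is replaced at every date and none of its shares can be estimated consistently.

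On one complete network with cross-row share dispersion $s$, meaning $H\asymp s^2$, the effective information is of order $s^4/(s^2+\omega)$. With exact reports it is of order $s^2$. Neither grows with $N$, and their ratio is unbounded as $s^2/\omega\to0$. Without a chart, therefore, a gap from the known-network benchmark is unavoidable, and its order is $1+V/H$.

\subsection{The charted observational experiment}

In PRP the target $\theta_t=(\beta_t,\eta_t)$ has fixed dimension. Their conditions (E1)--(E4) require conditionally Gaussian errors with covariance spectra in a compact subset of $(0,\infty)$, a locally smooth mean, and per-date information of order $n$. Condition (E6) supplies pilots $\theta_t^0$ with $\max_t\norm{\theta_t^0-\theta_t}\to0$ in probability, uniformly over the model.

\begin{theorem}[Solution of the open problem]\label{thm:chart}
Under (E1)--(E4) and (E6) of PRP, the benchmark is attained for $\theta_t$ at information $n$, with error probability $\alpha+o(1)$ uniformly over the model. The procedure uses one path with realized lags, and needs no covariance estimate.
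\end{theorem}

Theorem~\ref{thm:chart} inherits the information floor (E4). That floor cannot hold almost surely for Gaussian lags and a design with an intercept, since $y_{t-1}$ may be nearly constant. Theorem~\ref{thm:change}(a) assumes nothing about the realized lags.

\section{Observation boundaries}

Two reports of one flow often share errors. If composition has some persistence, the second report can be dropped.

\begin{proposition}[One report per date]\label{p:one}
In $\mathcal P(H,\omega)$, suppose the only reports are $Z_0,\ldots,Z_T$, with date $0$ also satisfying (A2)--(A3). There is $c_0=c_0(B)>0$ with the following property. If
\[
\sum_{t\in\TT}\norm{W_t-W_{t-1}}_F^2\le c_0H|\TT|
\quad\text{whenever }|\TT|\ge\ell,
\]
then Theorem~\ref{thm:change}(a) holds with $Z_t'=Z_{t-1}$ for $\Delta\ge3\ell$, after adding $\ell-1$ to the localization bound.
\end{proposition}

Since $\norm{W_t-W_{t-1}}_F^2\le2BN/d$, in the sparse regime this allows arbitrary abrupt reallocations that are a large enough constant number of dates apart. With neither persistence nor independent reports, separation can fail.

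\begin{proposition}[Shared errors without persistence]\label{p:common}
Drop from (A2) only the independence between $Z_t$ and $Z_t'$. Under (A1)--(A3) so modified, a constant strength path and a path that jumps from $1/6$ to $1/3$ can generate the same law of the observed data.
\end{proposition}

\section{Conclusion}

Strength can be separated from composition without modeling or recovering the network. The cost of noisy measurement is the factor $1+V/H$, which cannot be improved in general. In the charted model of PRP, observing only one dependent path costs a constant.

The results have limits. Reports must be proportional to the true row on average, so unknown supplier or dyad biases are excluded, and report errors must be independent across rows. Without a chart, attribution means deciding whether strength moved; composition is not estimated. The change procedures use the spacing and the class constants as inputs, and they are optimal only up to constant factors. We report no numerical evaluation. Sharp constants, and change inference on networks with hubs, remain open.

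\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Gaussian inequalities}

We use four facts.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\norm f_{L^r}\le(r-1)^{k/2}\norm f_{L^2}$ for $r\ge2$ \citep[Ch.~5]{Janson}.
\item If $f\not\equiv0$, it also satisfies $P(|f|\le uE|f|)\le Cku^{1/k}$ for $u>0$ \citep{CW}.
\item Let $(\xi_1,\ldots,\xi_J)$ be centered jointly Gaussian vectors whose covariance is at most $r$ times its block diagonal. Then $E\prod_jf_j(\xi_j)\le\prod_j\{Ef_j(\xi_j)^r\}^{1/r}$ for measurable $f_j\ge0$ \citep[Thm.~1]{CDP}.
\item Let $Y=f^2$, where $f$ is an $L$-Lipschitz function of a standard Gaussian vector. Then
\[
P(Y\le EY/2)\le e^{-EY/(24L^2)},\qquad
P(Y\ge u)\le e^{-(u-2EY)/(4L^2)} .
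\]
\end{enumerate}
Fact (F4) follows from the Herbst argument. With $\varphi(s)=\log Ee^{sY}$, the Gaussian logarithmic Sobolev inequality gives $s\varphi'-\varphi\le2L^2s^2\varphi'$. Thus $\varphi(s)/s-2L^2\varphi(s)$ is nonincreasing, with limit $EY$ at zero. Hence $\varphi(s)\le sEY/(1-2L^2s)$ for all $s<1/(2L^2)$. Apply Markov's inequality at $s=\mp1/(4L^2)$.

\section{Block moments and exact separation}

In this section expectations are conditional on $\F_{t-1}$. Put $g=W_ty$ and
\[
P_S=\prod_{i\in S}D_i,\qquad
R_S=\sum_{i\in S}v_{S,i}\inner{Z_i}{y-g_i\one}\prod_{k\in S\setminus i}D_k,\qquad
e_S=\sum_{i\in S}\sum_j\nu_{ij}(y_j-g_i)^2 .
\]
Expand the determinants along their last column. Since $v_S^\trans X_{t,S}=0$,
\begin{equation}
Q_S=P_Sx_S+R_S,\qquad
A_S-bQ_S=(\beta_t-b)P_Sx_S+P_Sv_S^\trans\varepsilon_{t,S}-bR_S .
\label{s:dec}
\end{equation}
Condition (A2) with $a=\one$ gives $ED_i=c_i$ and $ED_i^2\le2B$. The vector $a=y-g_i\one$ is orthogonal to $W_i$. Independence of the rows and the Cauchy--Schwarz inequality therefore give
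\begin{equation}
EP_S=c_S\in[c,C],\qquad EP_S^2\le C,\qquad ER_S=0,\qquad ER_S^2\le C\norm{v_S}^2e_S .
\label{s:mom}
\end{equation}

Now assume (A3) and $\chi_S=1$. Replacing $y$ by $My$ in $g$ and $e_S$ changes neither $x_S=v_S^\trans g_S$ nor $e_S$. After this replacement, Jensen's inequality gives $\sum_{i\in S}g_i^2\le B\Gamma^2$. Hence $|x_S|\le\sqrt B\,\Gamma^2$ and $e_S\le2(1+B)\Gamma^2\omega/d$. For $|b|\le1$ it follows that
\begin{equation}
E(A_S-bQ_S)^2\le C,\qquad EQ_S'^2\le C(x_S^2+\omega/d).
\label{s:gate}
\end{equation}

Let $\Pi$ be a uniformly random family of $\lfloor m/(p+1)\rfloor$ disjoint blocks from each group. Then $\ssum$ is the average over $\Pi$ of $\sum_{S\in\Pi}$.

\begin{lemma}\label{l:prod}
Let $Y_S$ be a function of $\F_{t-1}$ and of the date-$t$ innovations and report rows in $S$, with $Ee^{Y_S}\le1$. Then $E\exp(B^{-2}\ssum Y_S)\le1$. The same holds with $Z_t'$ adjoined to $\F_{t-1}$.
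\end{lemma}

\begin{proof}
By convexity it suffices to treat a fixed $\Pi$. Integrating out the independent report rows leaves $E\prod_{S\in\Pi}f_S(\varepsilon_{t,S})$, where $f_S=E(e^{Y_S/B^2}\mid\varepsilon_{t,S})$. Jensen's inequality gives $Ef_S^{B^2}\le1$. For independent innovations the product factorizes. For Gaussian innovations, the covariance is at most $B^2$ times its block diagonal, and (F3) applies.
\end{proof}

The truncation satisfies $e^{\psi(u)}\le1+u+u^2/2$ for all real $u$. Therefore
\begin{equation}
Ee^{\psi(\xi)}\le\exp(E\xi+E\xi^2/2).
\label{s:cat}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{s:dec} and \eqref{s:mom}, $E(A_S-bQ_S)=c_S(\beta_t-b)x_S$ and $EQ_S'=c_S'x_S$. The two factors are independent, which gives the identity in (a). The rank condition says that some $x_S$ is nonzero.

For (b), condition also on $Z_t'$. The variable $A_S-\beta_tQ_S$ remains centered. By \eqref{s:gate} and \eqref{s:cat}, each summand in (b) satisfies the hypothesis of Lemma~\ref{l:prod} when $C_0$ is large enough. The exponential of $B^{-2}$ times the running sum is thus a nonnegative supermartingale. Ville's inequality completes the proof.
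\end{proof}

\section{Proof of the estimation theorem}

\begin{lemma}\label{l:signal}
Let $X=[\one,y]$, where $y$ is centered Gaussian with covariance at least $I/B$. Then $\ssum Ex_S^2\ge2H(W)/(5B^2)$. Under (A3), also $H(W)\ge N/d-BN/(m-1)$.
\end{lemma}

\begin{proof}
Both bounds add over groups, so consider one group. Let $\bar w_j$ be the mean of the off-diagonal entries of column $j$, and put
\[
H_1=\sum_j\sum_{i\ne j}(W_{ij}-\bar w_j)^2,\qquad
H_2=\sum_j\Big(\bar w_j-\frac1{m-1}\Big)^2 .
\]
Then $\norm{W-U}_F^2=H_1+(m-1)H_2$ and $H(W)=H_1+(1-1/m)H_2$.

For $S=\{i,k,l\}$,
\[
\pm x_S=g_i(y_l-y_k)+g_k(y_i-y_l)+g_l(y_k-y_i).
\]
In this quadratic form, $y_ly_j$ has coefficient $W_{ij}-W_{kj}$ for $j\notin S$, and $y_iy_k$ has coefficient $W_{li}-W_{lk}$. A Gaussian form $y^\trans Ay$ with symmetric $A$ and covariance $\Sigma$ has variance $2\norm{\Sigma^{1/2}A\Sigma^{1/2}}_F^2\ge2B^{-2}\norm A_F^2$. Hence
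\[
B^2Ex_S^2\ge\sum_{j\notin S}(W_{ij}-W_{kj})^2+(W_{li}-W_{lk})^2 .
\]
The average of the right side over ordered triples is
\[
\frac{2(m-3)H_1+2\norm{W-U}_F^2}{m(m-2)}
\ge\frac2m(H_1+H_2)\ge\frac2mH(W).
\]
Multiplying by $\lfloor m/3\rfloor\ge m/5$ proves the first bound.

For the second, $H(W)\ge H_1=\norm W_F^2-\sum_j(\sum_iW_{ij})^2/(m-1)$. Each row has squared norm at least $1/d$. The column sums are at most $B$ and total $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
\emph{1. Conditional variances.}
Before clipping,
\[
\widehat\beta-\beta=\frac{E_1}{\sum_t\ssum c_Sc_S'x_S^2+E_2},
\]
where
\[
E_1=\sum_t\ssum Q_S'(P_Sv_S^\trans\varepsilon_{t,S}-\beta R_S),\qquad
E_2=\sum_t\ssum(Q_S'Q_S-c_Sc_S'x_S^2).
\]
Both are sums of martingale differences. Put $u_S=x_S^2+\norm{v_S}^2e_S$. The conditional second moments of $Q_S$ and $Q_S'$ are at most $Cu_S$.

Fix $\Pi$. Given the past and the reports, $\sum_{S\in\Pi}Q_S'P_Sv_S^\trans\varepsilon_{t,S}$ has variance at most $B\sum_{S\in\Pi}Q_S'^2P_S^2\norm{v_S}^2$. The remaining terms of $E_1$ and $E_2$ are conditionally centered and independent across the blocks of $\Pi$. Averaging over $\Pi$ with Jensen's inequality gives
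\[
E(E_1^2+E_2^2)\le C\sum_t\ssum E\{u_S\norm{v_S}^2(1+e_S)+u_S^2\}.
\]

\emph{2. Moments of the lags.}
Setting $\mu_t\equiv0$ changes the path by group constants, which leaves $v_S,x_S,e_S$ unchanged. The path is then centered Gaussian. The rows of $\rho_tI+\beta_tW_t$ have $\ell_1$ norm at most $1-1/B$, so each coordinate has variance at most $B\sum_{k\ge0}(1-1/B)^{2k}\le B^2$.

Let $\nu_S=\sum_{i\in S}\sum_j\nu_{ij}\le3$. By (F1) and H\"older's inequality, $\norm{u_S}_{L^2}\le C(Ex_S^2+\nu_S)\le C$, and $\norm{v_S}^2(1+e_S)$ is bounded in $L^2$. With $Y=\sum_t\ssum x_S^2$ we obtain
\[
E(E_1^2+E_2^2)\le C(EY+V_\TT).
\]
Each $y_{t-1}$ has covariance at least $I/B$, so Lemma~\ref{l:signal} gives $EY\ge cH_\TT$.

\emph{3. The ratio.}
The variable $Y$ is a nonnegative Gaussian polynomial of degree four. By (F2) and Chebyshev's inequality, with probability at least $1-\alpha$,
\[
Y\ge c_\alpha EY,\qquad |E_1|+|E_2|\le C_\alpha(EY+V_\TT)^{1/2}.
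\]
Let $r=(EY+V_\TT)^{1/2}/EY$. If $r$ is below a small constant depending on $\alpha$ and $B$, the denominator is at least a constant multiple of $EY$, and $|\widehat\beta-\beta|\le C_\alpha r$. Otherwise the same bound follows from clipping. Since $(u+V_\TT)^{1/2}/u$ decreases in $u$, part (a) follows.

\emph{4. Lower bound.}
Take $\Sigma_t=I$ and any admissible report laws. Let $P_0$ have $y_t=\varepsilon_t$. Let $P_1$ have $y_t=\varsigma M(W_t-U)y_{t-1}+\varepsilon_t$, with $\varsigma=\min(1/3,H_\TT^{-1/2})$. Because $MU=-M/(m-1)$, the law $P_1$ satisfies (G) with $\beta=\varsigma$ and $\rho=\varsigma/(m-1)$. The chain rule gives $\KL(P_0\|P_1)=\varsigma^2H_\TT/2\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. So any estimator errs by at least $\varsigma/2$ with probability at least $1/4$ under one of the two laws.
\end{proof}

\section{From pairwise comparisons to change inference}\label{s:pair}

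The next lemma needs error bounds only on fixed intervals. It uses no independence between dates and no replicate paths.

\begin{lemma}\label{l:pair}
Let $\theta_t\in\Theta\subset\R^q$. Suppose there are statistics $\Lambda_t(a,b)=-\Lambda_t(b,a)$, an event $\mathcal G$, and numbers $\kappa\ge4$, $\ell\ge1$, $\I>0$ such that
\begin{equation}
P\Big(\mathcal G\cap\Big\{\sum_{t\in\TT}\Lambda_t(a,b)\le0\Big\}\Big)
\le3\exp(-\I|\TT|\norm{a-b}^2)
\label{s:cp}
\end{equation}
whenever $|\TT|\ge\ell$, $\theta_t=\theta$ on $\TT$, and $\norm{a-\theta}\le\norm{a-b}/\kappa$. Suppose $\ell=1$ or $\Delta\ge3\ell$. Then (B1) and (B2) hold with $C=C(q,\kappa)$, with error probability $\alpha+P(\mathcal G^c)$, and with $\ell-1$ added to the localization bound.
\end{lemma}

\begin{proof}
All failure events below are intersected with $\mathcal G$.

\emph{1. Window estimates.}
Take an interval $\TT$ of length $h\ge\ell$ and a level $x\ge1$. Put $\delta=\{x/(\I h)\}^{1/2}$ and fix an enumerated maximal $\delta$-separated subset of $\Theta$. Call a net point $a$ a winner if $\sum_\TT\Lambda_t(a,b)>0$ for all net points $b$ with $\norm{a-b}\ge\kappa\delta$. The estimate is the first winner, or the first net point if there is none.

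Suppose $\theta_t=\theta$ on $\TT$, and let $a$ be a net point within $\delta$ of $\theta$. At most $(2j+3)^q$ net points lie within $(j+1)\delta$ of $a$. So $a$ fails to win with probability at most
\[
3\sum_{j\ge1}(2j+3)^qe^{-j^2x}\le C_qe^{-x},
\]
where $C_q\ge3$. By antisymmetry, two winners are less than $\kappa\delta$ apart. When $a$ wins, the error is therefore at most $(\kappa+1)\delta$. Applying this to $\Delta$ dates of each given segment, with $x=\log\{C_q(K+1)/\alpha\}$, proves (B2).

\emph{2. Screening.}
Let $h=\max(1,\lfloor\Delta/3\rfloor)$, so that $h\ge\max(\ell,\Delta/5)$ and $3h-2\le\Delta$. Compute an estimate $\widehat\theta_u$ on each complete cell $((u-1)h,uh]$, at level $\log\{4C_qT/(h\alpha)\}$. Let $\epsilon'$ be the error bound from Step 1. Except with probability $\alpha/4$, it holds on all cells where the path is constant. The signal condition in (B1) gives $\varsigma_k>6\epsilon'$.

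Raise an alarm at $uh$ if $\norm{\widehat\theta_{u+1}-\widehat\theta_u}>2\epsilon'$. Every alarm is within $h-1$ of a change. A change on a cell boundary raises an alarm there. A change inside a cell makes the estimates on the two neighboring cells differ by more than $4\epsilon'$, so it raises an alarm at one end of its cell.

If $h=1$, the alarms are exactly the changes. If $h\ge2$, alarms from different changes are more than $h$ apart, and we keep the first alarm in each run of adjacent alarms. In both cases $\widehat K=K$, and the preliminary dates satisfy $|\widetilde\tau_k-\tau_k|\le h-1$.

\emph{3. Jump estimates.}
Compute window estimates $a$ and $b$, at level $\log(16C_q\widehat K/\alpha)$, on
\[
(\widetilde\tau_k-2h+1,\ \widetilde\tau_k-h+1]
\quad\text{and}\quad
(\widetilde\tau_k+h-1,\ \widetilde\tau_k+2h-1].
\]
These intervals lie in the segments before and after $\tau_k$. Each $\widetilde\tau_k$ has at most two possible values, so only $4K$ deterministic intervals can occur. Except with probability $\alpha/4$, all their estimates obey the error bound $\epsilon''$ from Step 1. This gives the jump accuracy in (B1). Since $K\le T/\Delta$, the signal condition gives $\varsigma_k\ge(\kappa+2)\epsilon''$. Hence $\norm{a-b}\ge\max(\kappa\epsilon'',\varsigma_k/2)$.

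\emph{4. Refinement.}
Put $w=\I\norm{a-b}^2$ and $g=\max(\ell,\lceil1/w\rceil)$. Lay a grid of spacing $g$ on $[\widetilde\tau_k-h+1,\widetilde\tau_k+h-1]$, starting at the left end $s_0$. Let $\widehat\tau_k$ maximize $\sum_{s_0<t\le s}\Lambda_t(a,b)$ over grid points $s$.

First treat $(\widetilde\tau_k,a,b)$ as deterministic and satisfying the bounds above. If $\widehat\tau_k$ lies $j\ge1$ steps before the last grid point at or before $\tau_k$, then $\sum\Lambda_t(a,b)\le0$ over the $jg$ dates between them. By \eqref{s:cp} this has probability at most $3e^{-jgw}$. The right side is symmetric, using $\Lambda_t(b,a)$. Since $gw\ge1$, summing over $j$ gives
\[
P\{|\widehat\tau_k-\tau_k|>g-1+x/w\}\le10e^{-x}.
\]
On the events of Steps 2 and 3, the triple $(\widetilde\tau_k,a,b)$ belongs to a deterministic set of at most $2(2\kappa+3)^{2q}$ such triples. A union bound with $x=\log(CK/\alpha)$ has total probability at most $\alpha/4$. Finally, $g-1\le\ell-1+1/w$ and $w\ge\I\varsigma_k^2/4$.
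\end{proof}

\section{Upper bounds without a chart}

\begin{proof}[Proof of Theorem~\ref{thm:change}(b)]
We verify \eqref{s:cp} for the statistic \eqref{eq:comp}, with $\Theta=[-1,1]$, $\kappa=4$, $\ell=1$, and $\mathcal G$ the whole space. Let $\beta_t=\beta$ on $\TT$, let $\delta=|a-b|$, and suppose $|a-\beta|\le\delta/4$. Then
\begin{equation}
\delta^2/4\le(a-b)\{\beta-(a+b)/2\}\le3\delta^2/4 .
\label{s:drift}
\end{equation}
Let $\xi_S$ be the argument of $\psi$ in \eqref{eq:comp}. On $\{\chi_S=1\}$, Theorem~\ref{thm:exact}(a), \eqref{s:gate}, and \eqref{s:cat} give
\[
E(e^{-\psi(\xi_S)}\mid\F_{t-1})
\le\exp\{-c_2\lambda\delta^2x_S^2+C_2\lambda^2\delta^2(x_S^2+\omega/d)\}.
\]
Choose $c_1=\min(1,c_*)c_2/(4C_2)$, and note that $\lambda\le c_1$ and $\lambda V\le c_1H$. Write $J_t=\ssum\chi_Sx_S^2$. Lemma~\ref{l:prod}, applied date by date, yields
\[
E\exp\Big[B^{-2}\sum_{t\in\TT}
\big\{-\Lambda_t(a,b)+\lambda\delta^2(c_2J_t/2-C_2\lambda V)\big\}\Big]\le1 .
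\]
If $\sum\Lambda_t(a,b)\le0$ and $\sum J_t\ge c_*H|\TT|$, the exponent is at least $c_2c_*\lambda H\delta^2|\TT|/(4B^2)$. Now $\lambda H=c_1\I_*$. Markov's inequality and \eqref{eq:excite} give
\[
P\Big\{\sum_{t\in\TT}\Lambda_t(a,b)\le0\Big\}
\le e^{-c\I_*\delta^2|\TT|}+e^{-c_*H|\TT|}.
\]
Since $\I_*\delta^2\le4H$, this is \eqref{s:cp} at information $c\I_*$. Lemma~\ref{l:pair} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}(a)]
It remains to prove \eqref{eq:excite} with $\Gamma$ and $c_*$ depending only on $B$. We bound the realized information below by the square of a Lipschitz function of the whole innovation path.

\emph{1. A stable version of the path.}
The matrix $F_t=M(\rho_tI+\beta_tW_t)$ annihilates group constants. The recursion $y_t^\circ=F_ty_{t-1}^\circ+\varepsilon_t$, $y_0^\circ=\varepsilon_0$, therefore has $My_t^\circ=My_t$. All our statistics are invariant to group constants, so we replace $y$ by $y^\circ$. Because $\norm{F_t}_\op\le1-1/B$, the whole path is a linear image of a standard Gaussian vector under a map of norm at most $B^{3/2}$. Each $y_t$ has covariance between $I/B$ and $B^3I$.

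\emph{2. A Lipschitz minorant.}
Here $v_S$ is the cross product $\one\times y_S$. So $n_S(y)$ is a seminorm, and $\ssum n_S(y)^2\le4\norm y^2$. The quadratic form $x_S(y)$ comes from a bilinear form satisfying
\[
|v_S(y)^\trans(W_ty')_S|\le\sqrt B\,n_S(y)\,n_S(y').
\]
Define
\[
\phi_S(y)=\min\{|x_S(y)|,\ (\Gamma-n_S(y))_+\}\le\chi_S|x_S(y)| .
\]
We claim that $|\phi_S(y)-\phi_S(y')|\le2\sqrt B\,\Gamma\,n_S(y-y')$. If both seminorms are at most $\Gamma$, this follows from the bilinear bound. If $n_S(y')>\Gamma$, then $\phi_S(y')=0$ and $\phi_S(y)\le n_S(y-y')$; the remaining case is symmetric. Thus
\[
Y=\sum_{t\in\TT}\ssum\phi_S(y_{t-1})^2\le\sum_{t\in\TT}J_t
\]
is the square of a $C\Gamma$-Lipschitz function of a standard Gaussian vector.

\emph{3. Its mean.}
By (F1), $Ex_S^4\le81(Ex_S^2)^2$. The Paley--Zygmund inequality gives $P(x_S^2\ge Ex_S^2/2)\ge1/324$. Both $En_S^2$ and $Ex_S^2$ are bounded in terms of $B$. Choose $\Gamma$ so that $P(n_S>\Gamma/2)\le1/648$ and $\Gamma^2\ge2Ex_S^2$. Then $E\phi_S^2\ge Ex_S^2/1296$, and Lemma~\ref{l:signal} gives $EY\ge cH|\TT|$. The lower-tail bound in (F4) now gives \eqref{eq:excite}.
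\end{proof}

\section{Minimax obstructions}\label{s:lower}

\begin{lemma}\label{l:test}
Let $P_0,\ldots,P_J$ be laws of a sequence of observations. Suppose the one-date conditional laws of $P_j$ and $P_0$ agree outside the $j$th of $J$ disjoint intervals. If $\KL(P_j\|P_0)\le\log(2J)/20$ for all $j$, then every test of $P_0$ against $\{P_1,\ldots,P_J\}$ errs with probability at least $1/4$ under one of these laws.
\end{lemma}

\begin{proof}
It suffices to show that $\bar P=J^{-1}\sum_{j\ge1}P_j$ is within total variation $1/2$ of $P_0$. For $J<e^8$ this follows from Pinsker's inequality.

Otherwise, let $L_j=dP_j/dP_0$. This ratio is determined by the end of interval $j$, and has $P_0$-conditional mean one given the data before that interval. Split it into $L_j\one\{L_j\le\sqrt J\}$ and a remainder, and center both parts conditionally on those data. The centered truncated parts are martingale differences with second moments at most $\sqrt J$. The centered remainders have $L^1$ norms at most $2P_j(L_j>\sqrt J)$. Thus
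\[
\operatorname{TV}(\bar P,P_0)\le\tfrac12J^{-1/4}+\max_jP_j(L_j>\sqrt J).
\]
Also $E_j(\log L_j)_+\le\KL(P_j\|P_0)+1/e$. By Markov's inequality the right side is at most $e^{-2}/2+1/5+1/(4e)<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:change}(c) and (d)]
\emph{1. A prior on networks.}
Put $s^2=5mH/N\le1/4$. In each group, call $\lfloor m/2\rfloor$ rows active. For each active row $i$, fix $\lfloor d/2\rfloor$ disjoint pairs $(j,j')$ of partners and set $\Xi_{ij}=-\Xi_{ij'}=s\xi/d$. The signs $\xi$ are uniform and independent across rows, pairs, and dates. All other entries are zero.

Let $W_t=U+\Xi_t$. The absolute row and column sums of $\Xi_t$ are at most $s$, so $\norm{\Xi_t}_\op\le s$. Each column is supported on at most half its group. Hence, for every choice of signs,
\[
H(W_t)\ge\tfrac12\norm{\Xi_t}_F^2
=\frac Nm\Big\lfloor\frac m2\Big\rfloor\Big\lfloor\frac d2\Big\rfloor\frac{s^2}{d^2}
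\ge\frac{Ns^2}{5m}=H .
\]
For a path with values in $\{0,\varsigma\}$, let $y_t=\beta_t\Xi_ty_{t-1}+\varepsilon_t$ with $\Sigma_t=I$. This is (G) with $\rho_t=\beta_t/d$ and with $\mu_t$ equal to $-\beta_t/d$ times the group sum of $y_{t-1}$. Both stability conditions hold.

\emph{2. Reports.}
Each report entry is $W_{ij}$ times an independent multiplier $\zeta\iota/\pi$. Here $\zeta$ is mean-one log-normal with log-variance $\sigma^2=\log\{1+\min(\omega,1)\}$, and $\iota$ is Bernoulli with mean $\pi=\min\{1,2/(1+\omega)\}$. The multiplier has mean one and variance $\omega$. Since $W_{ij}\le3/(2d)$ and $B\ge3$, the prior is supported on $\mathcal P(H,\omega)$.

Each sign affects four report entries of its own. Given the reports, the signs remain independent. Their posterior means $\bar\xi$ are independent and centered. By Pinsker's inequality, $E\bar\xi^2$ is at most twice the mutual information between a sign and its entries. By convexity, that is at most the Kullback--Leibler divergence between the two conditional laws of the entries, which is symmetric here. Therefore
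\[
E\bar\xi^2\le\min\Big\{1,\ \frac{2\pi}{\sigma^2}\log^2\frac{1+s}{1-s}\Big\}
\le C\min(1,s^2/\omega),
\]
where the minimum is read as one if $\omega=0$.

\emph{3. Information per date.}
Mix over the prior. Compare two strength paths at a date where the first equals $\varsigma$ and the second equals zero. Condition on the observed past and the current reports. Under the second path, $y_t$ is standard normal. Under the first, its coordinates are independent, and coordinate $i$ is a standard normal plus $X=\varsigma(\Xi_ty_{t-1})_i$.

Let $X'$ be a conditionally independent copy of $X$. The conditional divergence for this coordinate is at most the $\chi^2$ divergence, which is the conditional mean of $e^{XX'}-1$. Use $e^u\le1+u+u^2e^{|u|}/2$ and take unconditional expectations under the first path:
\[
Ee^{XX'}-1\le EXX'+\tfrac12E(X^4e^{X^2}).
\]
Given the earlier signs, $y_{t-1}$ is centered Gaussian with covariance at most $\frac43I$. It is independent of the current signs and reports. Hence $EXX'\le\frac43\varsigma^2s^2E\bar\xi^2/d$.

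Given all signs, $X$ is centered Gaussian with variance $v\le\frac43\varsigma^2s^2/d\le1/9$. So $E(X^4e^{X^2}\mid\text{signs})=3v^2(1-2v)^{-5/2}\le6v^2$. Sum over rows and use $\omega\le d$. The date contributes at most
\[
C\varsigma^2\frac{Ns^2}{d}\Big\{\min\Big(1,\frac{s^2}\omega\Big)+\frac{s^2}d\Big\}
\le C\varsigma^2H\min\Big(1,\frac HV\Big)\le C\varsigma^2\I_*
\]
to the divergence. At dates where the two paths agree, the conditional laws agree.

\emph{4. The three problems.}
We apply Lemma~\ref{l:test}, with alternative $j$ raising a base path from zero to $\varsigma$ on one interval.

For (i) and (ii), the base path is zero and interval $j$ is $(j\Delta,(j+1)\Delta]$. In (i) take $J=\lfloor T/\Delta\rfloor-2$, so that $\log(T/\Delta)\le2\log(2J)$. In (ii) take $J=K-1$. Correct labels would distinguish the base path from every alternative.

For (iii), the base path equals $\varsigma$ on $((3j-2)\Delta,(3j-1)\Delta]$ for $j\le J=K/2$, and zero elsewhere. Alternative $j$ extends the $j$th pulse by $r$ dates. All these paths have $K$ changes and spacing at least $\Delta$. Localization with error below $r/2$ would distinguish the base path from every alternative.

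In each case Step 3 verifies the hypothesis of the lemma when $c$ is small. The worst-case error is at least the error averaged over the prior, which proves (c).

\emph{5. A known network.}
For (d), take $\mu_t=0$, $\rho_t=0$, and $\Sigma_t=I$. Under (A3), $\norm{W_t}_\op\le\sqrt B$, so $\norm{\beta_tW_t}_\op\le1/2$. A date on which the paths differ contributes
\[
\tfrac12\varsigma^2E\norm{W_ty_{t-1}}^2\le\tfrac23\varsigma^2\norm{W_t}_F^2\le\varsigma^2BN/d .
\]
Step 4 applies unchanged.
\end{proof}

\section{The charted experiment}

\begin{proof}[Proof of Theorem~\ref{thm:chart}]
Stack the outcomes and reports of all folds at date $t$, and project off the linear nuisance designs by ordinary least squares. The result is $O_t=f_t(\theta_t)+\zeta_t$, with $f_t$ predictable and known. Given the past, $\zeta_t$ is centered Gaussian with covariance at most $\bar vI$, where $\bar v$ is the upper spectral bound in (E2).

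\emph{1. Local separation.}
Distances to the nuisance span in the Euclidean and whitened norms differ by bounded factors, by (E2). The stacked whitened Jacobian has smallest singular value at least $c\sqrt n$ at $\theta_t$, by (E4). Near $\theta_t$, its norm and its Lipschitz constant are at most $C\sqrt n$, by (E3). Integrating along segments gives constants $r_1>0$ and $0<c_3\le C_3$ such that
\[
c_3\sqrt n\norm{a-b}\le\norm{f_t(a)-f_t(b)}\le C_3\sqrt n\norm{a-b}
\]
for all $a,b$ within $r_1$ of $\theta_t$.

Put $\kappa=4C_3/c_3$ and $\mathcal G=\{\max_t\norm{\theta_t^0-\theta_t}\le r_1/8\}$. By (E6), $P(\mathcal G^c)\to0$ uniformly. Suppose now that $\theta_t=\theta$ on $\TT$ and $\norm{a-\theta}\le\norm{a-b}/\kappa$.

\emph{2. Distant pairs.}
For $\norm{a-b}>r_1/2$, define $\Lambda_t(a,b)=\norm{\theta_t^0-b}-\norm{\theta_t^0-a}$. On $\mathcal G$ we have $\norm{\theta_t^0-a}<\norm{a-b}/2$, so every term is positive.

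\emph{3. Close pairs.}
For $\norm{a-b}\le r_1/2$, define $\Lambda_t(a,b)=\norm{O_t-f_t(b)}^2-\norm{O_t-f_t(a)}^2$. Both points lie within $r_1$ of $\theta$. With $u_t=f_t(a)-f_t(b)$, Step 1 gives $\norm{f_t(\theta)-f_t(a)}\le\norm{u_t}/4$. Hence $\Lambda_t(a,b)\ge\norm{u_t}^2/2+2\inner{u_t}{\zeta_t}$, and
\[
E\big(e^{-\Lambda_t(a,b)/(8\bar v)}\mid\F_{t-1}\big)
\le e^{-\norm{u_t}^2/(32\bar v)}\le e^{-cn\norm{a-b}^2}.
\]
Iterate over $\TT$ and apply Markov's inequality. Together with Step 2, this gives \eqref{s:cp} with $\I=cn$ and $\ell=1$. Lemma~\ref{l:pair} completes the proof.
\end{proof}

\section{Proofs for the observation boundaries}

\begin{proof}[Proof of Proposition~\ref{p:one}]
Use the stable version of the path, which is independent of the reports. Treat odd and even dates separately. Within each parity class the pairs $(Z_{t-1},Z_t)$ are disjoint, so at date $t$ we may condition on the innovations through $t-1$ and the reports through $t-2$.

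On $\{\chi_S=1\}$, the instrument now has mean $c_S'x_S'$ and second moment at most $C(x_S'^2+\omega/d)$, where $x_S'=v_S^\trans(W_{t-1}y_{t-1})_S$. Use \eqref{s:drift} and $xx'\ge x^2/2-(x-x')^2/2$. For small $c_1$, the conditional mean of $e^{-\psi(\xi_S)}$ is at most
\[
\exp\big[-\lambda\delta^2\{cx_S^2-C(x_S-x_S')^2-C\lambda\omega/d\}\big].
\]
Moreover,
\[
\sum_{t\in\TT}\ssum\chi_S(x_S-x_S')^2\le\Gamma^2Y',\qquad
Y'=\sum_{t\in\TT}\norm{(W_t-W_{t-1})y_{t-1}}^2 .
\]
Apply Lemma~\ref{l:prod} within each parity class and combine the two by the Cauchy--Schwarz inequality:
\[
E\exp\Big[\frac1{2B^2}\Big\{-\sum_\TT\Lambda_t(a,b)
+\lambda\delta^2\Big(c\sum_\TT J_t-CY'-C\lambda V|\TT|\Big)\Big\}\Big]\le1 .
\]
For $|\TT|\ge\ell$ we have $EY'\le B^3c_0H|\TT|$, and $\sqrt{Y'}$ is $C$-Lipschitz in the standardized innovations. Fix a small $c_4>0$ and take $c_0=c_4/(4B^3)$. Then (F4) gives $P(Y'>c_4H|\TT|)\le e^{-cH|\TT|}$. With \eqref{eq:excite}, the proof of Theorem~\ref{thm:change}(b) now gives \eqref{s:cp} at information $c\I_*$ for $|\TT|\ge\ell$. Apply Lemma~\ref{l:pair}.
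\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:common}]
This is the classical errors-in-variables ambiguity. Let $\Xi_t,\Xi_t'$ be independent copies of the sign matrices in Section~\ref{s:lower}, with $s=1/4$. Let $\varepsilon_t$ have independent uniform $\pm1$ coordinates. With $b=1/6$ and $y_0=\varepsilon_0$, set
\[
Z_t=Z_t'=U+\Xi_t+\Xi_t',\qquad y_t=2b\,\Xi_ty_{t-1}+\varepsilon_t .
\]
Then $\norm{y_t}_\infty\le12/11$. Take $X_t=[\one,y_{t-1}]$, which absorbs multiples of $Uy_{t-1}$ group by group. Each date has two descriptions.

In the first, $W_t=U+\Xi_t$, the strength is $2b$, and both reports have the centered error $\Xi_t'$. In the second, $W_t=Z_t$, the strength is $b$, and the innovation is $\varepsilon_t+b(\Xi_t-\Xi_t')y_{t-1}$. Given the past and $\Xi_t+\Xi_t'$, this innovation has independent coordinates with variances below $B$, and it is centered by exchangeability.

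Both descriptions satisfy the modified conditions with $\omega=1$. Using the second at all dates gives constant strength. Switching to the first after any date gives a jump from $1/6$ to $1/3$. The observed process is the same.
\end{proof}

\end{document}
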